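\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Bounded Regret for Decentralized Online Submodular Maximization\\
with One Gradient or One Function Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

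\begin{abstract}
We study online maximization of monotone continuous DR-submodular functions over a convex set in $\mathbb{R}^d$ by a network of agents. Even for a single agent, the best known $(1-1/e)$-regret of an efficient algorithm is $O(\sqrt T)$ with one gradient per round and $O(T^{3/4}\log T)$ with bandit feedback. For both kinds of feedback we give decentralized algorithms whose $(1-1/e)$-regret is \emph{independent of $T$} and polynomial in $d$. The observations may be exact, or noisy and nonnegative. Noise of arbitrary sign adds a term of order $\sqrt T$, which is unavoidable. No smoothness constant enters the bounds, and there are variants with one linear optimization per round. The main step is a linearization of monotone DR-submodular functions with coefficient $1-e^{-1-1/(24d)}$, strictly above $1-1/e$.
\end{abstract}

\section{Introduction}

In many allocation and recommendation tasks the rewards have diminishing returns, the data arrive over time, and their owners cannot pool them. Nguyen, Thang and Trystram~\cite{NTT} treated such tasks as decentralized online DR-submodular maximization. They obtained $(1-1/e)$-regret $O(T^{4/5})$ with one gradient per agent and round, and $O(T^{8/9})$ with bandit feedback. Both exponents have since been lowered several times. We show that, unless the observations are corrupted by signed noise, both can be lowered to zero.

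\paragraph{Problem definition.}
Let $\K\subseteq[0,1]^d$ be compact and convex, and let $n$ agents be the vertices of a connected graph. An oblivious adversary fixes nonnegative monotone DR-submodular functions $f^i_t$ on $[0,1]^d$, for $i\in[n]$ and $t\in[T]$. In round $t$, agent $i$ plays $p^i_t\in\K$, receives one observation about $f^i_t$, and exchanges one vector with its neighbors. Its reward is $F_t(p^i_t)$, where $F_t=\frac1n\sum_j f^j_t$. The expected $\alpha$-regret is
\[
\Reg(\alpha)=\max_{i\in[n]}\Big(\alpha\,\OPT-\E\sum_{t=1}^TF_t(p^i_t)\Big),
\qquad \OPT=\max_{y\in\K}\sum_{t=1}^TF_t(y).
\]
It is nondecreasing in $\alpha$. Our main bounds hold at
\[
\alpha^+=1-\frac1e+\frac1{100d},
\]
and therefore also at the usual ratio $1-1/e$.

\subsection{Our contribution}

Let $\rho$ be the spectral gap of the network. The notation $\tO$ hides powers of $\log(nd)$ and \emph{never hides a dependence on $T$}. In this summary we omit the scale of the rewards.
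\begin{itemize}
\item \emph{One gradient} (Theorem~\ref{thm:grad}). With exact gradients, or nonnegative unbiased estimates, the regret is $\tO(d^2/\sqrt\rho)$ on any convex set. With one linear optimization per round it is $\tO(d^3+d^2/\sqrt\rho)$.
\item \emph{Bandit feedback} (Theorem~\ref{thm:bandit}). If $0\in\K$ and $\K$ has a barrier with parameter $O(d)$, the regret is $\tO(d^5/n+d^3/\sqrt\rho)$. For one agent the $(1-1/e)$-regret is $\tO(\min\{dT^{2/3},d^5\})$, so the gain is not confined to very long horizons. On down-closed sets, one linear optimization per round also gives a bound independent of $T$.
\item \emph{Signed noise and lower bounds} (Theorem~\ref{thm:lower}). General bounded noise adds $\mathrm{poly}(d)\sqrt{T/n}$ to these bounds. For bandit feedback this rate is also new. The factor $\sqrt{T/n}$, the factor $1/\sqrt\rho$, and some positive power of $d$ are all necessary.
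\end{itemize}

The upper bounds rest on Lemma~\ref{lem:linear}. The usual proof of the ratio $1-1/e$ loses something whenever the current point $x$ dominates a positive multiple of the comparator $y$. If $x$ dominates only a tiny multiple, then $\sum_k y_k/x_k$ is large, and a bonus in the direction $(1/x_k)_k$ gains something instead. Balancing the two effects raises the ratio by $\Omega(1/d)$. Up to an additive constant, we then bound the costs of learning, exploration, smoothing and disagreement by a small fraction of the collected reward. The surplus in the ratio pays for that fraction.

The known $O(\sqrt T)$ gradient bounds have no explicit factor of $d$, and Theorem~\ref{thm:grad} overtakes them once $T$ exceeds a polynomial in $d$ and $1/\rho$. We do not revisit the convex minimization result of~\cite{NTT}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Feedback & Reference & Agents & Access to $\K$ & $(1-1/e)$-regret\\
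\midrule
One gradient & \cite{NTT} & $n$ & linear optimization & $T^{4/5}$\\
 & \cite{Liao} & $n$ & linear optimization & $T^{3/4}$\\
 & \cite{ZhangDec,Wan26} & $n$ & projection & $T^{1/2}$\\
 & \textbf{Theorem~\ref{thm:grad}} & $n$ & linear optimization & $\mathbf{1}$ \ (signed noise: $T^{1/2}$)\\
\midrule
Bandit & \cite{NTT} & $n$ & linear optimization & $T^{8/9}$\\
 & \cite{PA24,PA27} & $1$ & projection & $T^{4/5}$\\
 & \cite{Wan23}, smooth rewards & $1$ & barrier & $T^{3/4}\log T$\\
 & \textbf{Theorem~\ref{thm:bandit}} & $n$ & barrier or linear opt. & $\mathbf{1}$ \ (signed noise: $T^{1/2}$)\\
\bottomrule
\end{tabular}
\caption{Order of growth in $T$ for adversarial monotone DR-submodular rewards. ``Linear optimization'' means $O(1)$ calls per agent and round on average.}
\end{table}

\subsection{Related Works}

\paragraph{Decentralized Online Optimization.}
The algorithms of~\cite{NTT} are network versions of the Frank--Wolfe methods of Zhang et al.~\cite{Zhang19}. With one gradient, $O(\sqrt T)$ regret was reached using projections in~\cite{ZhangDec}, and $O(T^{3/4})$ using linear optimization in~\cite{Liao}. Lu, Pedramfar and Aggarwal treat wider function classes~\cite{Lu25} and obtain a square-root rate, up to logarithms, with a separation oracle~\cite{Lu26}. Wan et al.~\cite{Wan26} sharpen earlier bounds by reductions to decentralized online convex optimization. We take from~\cite{Wan24} the idea of running accelerated gossip on cumulative gradients within blocks, and we use Chebyshev acceleration as in~\cite{Scaman}. The $\Omega(T^{3/4})$ lower bound for linear optimization oracles~\cite{Weibel} concerns dimension-free bounds on ordinary regret, so it does not apply here.

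\paragraph{Monotone DR-submodular Maximization.}
Building on the non-oblivious local search of Filmus and Ward~\cite{FW14}, Zhang et al.~\cite{Zhang22} showed that $\int_0^1e^{z-1}\nabla f(zx)\,dz$ linearizes $f$ with coefficient $1-1/e$. Our vector field is a modification of theirs. Pedramfar and Aggarwal~\cite{PA24} developed such inequalities into a general framework. Their recent paper~\cite{PA27} gives the rates $T^{1/2}$ for one gradient and $T^{4/5}$ for bandit feedback, and shows that exceeding $1-1/e$ by a fixed constant takes exponentially many queries. Any surplus must therefore vanish as $d$ grows. Wan et al.~\cite{Wan23} combined the field of~\cite{Zhang22} with one-point estimates on Dikin ellipsoids~\cite{FKM,AHR,ST}, as we do. With a $\nu$-barrier they obtained bandit regret $O(\nu d^{1/2}T^{3/4}\log T)$ for smooth rewards and $O(\nu d^{4/3}T^{2/3}\log T)$ for multilinear ones.

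\paragraph{Spending a Surplus in the Ratio.}
This principle is not ours. For finitely many arms, bounded regret at any ratio below one follows from the analysis of Exp3~\cite{Auer}. For set functions with a cardinality bound $k$, Nikolaou and Terzi~\cite{NT} use the gap between $1-(1-1/k)^k$ and $1-1/e$ to pay for exploration. Quinn and Aggarwal~\cite{QA}, the closest work, prove for combinatorial bandits that regret is independent of $T$ at every ratio strictly below that of a feasible linearization. For monotone rewards at ratio $1-1/e$, this gives them bounded regret under a cardinality constraint, while their matroid bound is of order $T^{2/3}$. Offline, small surpluses are classically obtained by partial enumeration (see~\cite{FW14}). What we add is a single linearization above $1-1/e$ that is valid on \emph{every} convex set, together with estimates that preserve the surplus for continuous actions and on networks. Our bonus resembles in form the bias term of Exp3.P~\cite{Auer}, and logarithmic barriers are a known route to bounds that scale with the cumulative loss~\cite{Foster}.

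\section{Preliminaries and Notations}

Inequalities, absolute values and positive parts of vectors are coordinatewise, as are $x^{-1}$, $x/y$ and $x\odot y$. The norm $\|\cdot\|$ is Euclidean, and $R=\max_{x\in\K}\|x\|$. We delete the coordinates that vanish on $\K$, so that $u_k:=\max_{x\in\K}x_k>0$. We assume $d\ge2$, since for $d=1$ the largest point of $\K$ is optimal.

Let $\F$ be the class of continuously differentiable $f:[0,1]^d\to\mathbb{R}_+$ with $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$. All $f^i_t$ lie in $\F$. Such functions are monotone and concave along nonnegative directions. Using this on the segments from $x$ to $x+(y-x)_+$ and from $0$ to $x$ gives
\begin{align}
f(y)-f(x)&\le\ip{\nabla f(x),(y-x)_+},\label{eq:dr}\\
f(x')&\ge sf(x)\quad\text{if $x'\ge sx$ and $s\in[0,1]$.}\label{eq:scale}
\end{align}

\begin{assumption}\label{as:net}
The agents know a symmetric doubly stochastic matrix $W$ supported on the graph, and $\lambda\in(0,1)$ with $\|W-\frac1n\mathbf{1}\mathbf{1}^\top\|_2\le\lambda$. We put $\rho=1-\lambda$.
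\end{assumption}

\begin{assumption}[One gradient]\label{as:grad}
After playing, agent $i$ queries one point $p\in\mathrm{conv}(\K\cup\{0\})$ and receives $\widetilde\nabla$ with $\E\widetilde\nabla=\nabla f^i_t(p)$ and $\|\widetilde\nabla\|\le G$.
\end{assumption}

\begin{assumption}[Bandit]\label{as:bandit}
We have $0\in\K$. After playing $p\in\K$, agent $i$ receives only a number $Y$ with $\E Y=f^i_t(p)$ and $|Y|\le B$.
\end{assumption}

Each observation uses fresh randomness, and its law depends only on $i$, $t$ and $p$. We set $\sigma=0$ if the observations are almost surely nonnegative, \emph{whatever their variance}. This covers exact observations, Bernoulli rewards, minibatch gradients of monotone functions, and sampled gradients of multilinear extensions. Otherwise $\sigma^2$ is an upper bound on the variance $\E\|\widetilde\nabla-\E\widetilde\nabla\|^2$ or $\E(Y-\E Y)^2$.

For a standard self-concordant function $\Phi$, write $\|h\|_x^2=h^\top\nabla^2\Phi(x)h$, let $\|\cdot\|_x^*$ be the dual norm, and put $A_x=\nabla^2\Phi(x)^{-1/2}$. With $r=\|x'-x\|_x$, Theorems 4.1.5--4.1.7 of~\cite{Nesterov} state that $r<1$ implies $x'\in\operatorname{dom}\Phi$ and
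\begin{equation}\label{eq:hess}
(1-r)^2\nabla^2\Phi(x)\preceq\nabla^2\Phi(x')\preceq(1-r)^{-2}\nabla^2\Phi(x),
\end{equation}
and that for all $x,x'\in\operatorname{dom}\Phi$,
\begin{equation}\label{eq:mono}
\ip{\nabla\Phi(x')-\nabla\Phi(x),x'-x}\ge r^2/(1+r).
\end{equation}

Fix $\eps\in(0,1/100]$ and $\delta\in[0,1/2]$. Let $\D\subseteq\K\cap(0,1]^d\cap\operatorname{dom}\Phi$ be compact and convex. We call $(\Phi,\D)$ \emph{admissible with range $\Lambda$} if
\begin{enumerate}
\item[(R1)] $\nabla^2\Phi(x)\succeq\diag(x)^{-2}$ on $\D$, and $\max_\D\Phi-\min_\D\Phi\le\Lambda$;
\item[(R2)] for every $y\in\K$ there is $y'\in\D$ with $y'\ge(1-2\eps)y$;
\item[(R3)] $x\in\D$ and $\|x'-x\|_x\le\delta$ imply $x'\in\K$.
\end{enumerate}
By (R1), for $x\in\D$ and all vectors $h,g$,
\begin{equation}\label{eq:norms}
|h|\le\|h\|_x\,x,\qquad \|g\|_x^*\le\|g\odot x\|\le\ip{|g|,x}.
\end{equation}
Our default accuracy is $\eps_0=1/(50000\,d)$. Numerical constants have not been optimized.

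\section{Full Information Setting}\label{sec:full}

We first define the vector that replaces the gradient. Fix a cutoff $\tau\in[0,1/2]$; it is zero in this section and positive in the next. For $z\in[\tau,1]$ let
\[
\kappa(z)=\tfrac12(z-\tau)^2(1-z),\qquad
v(z)=\exp\Big(z-1-\frac1d\int_z^1\kappa\Big),\qquad
m=v\kappa,\qquad w=v'=v+\frac md .
\]
For $f\in\F$ and $x\in(0,1]^d$ define
\begin{gather*}
h_f(x)=\int_\tau^1w(z)\nabla f(zx)\,dz,\qquad
\mu_f(x)=\int_\tau^1m(z)\ip{\nabla f(zx),x}\,dz,\\
g_f(x)=h_f(x)+d^{-2}\mu_f(x)\,x^{-1}.
\end{gather*}
Taking $\tau=0$ and replacing $\kappa$ by $0$ would give the field of~\cite{Zhang22}.

\begin{lemma}\label{lem:linear}
Let $\alpha_d=1-e^{-1-1/(24d)}$. For all $f\in\F$, $x\in(0,1]^d$ and $y\in[0,1]^d$,
\[
\ip{g_f(x),y-x}\ \ge\ (\alpha_d-\tau)f(y)-f(x).
\]
Moreover $g_f(x)\ge0$ and $\ip{g_f(x),x}\le f(x)$.
\end{lemma}

A \emph{sampler} takes a point $x\in\D$, plays one round, and returns a vector $\hat g$. The \emph{gradient sampler} plays $x$, draws $z$ uniformly from $[0,1]$, observes $\widetilde\nabla$ at $zx$, and returns the unbiased estimate
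\begin{equation}\label{eq:gradsampler}
\hat g=w(z)\widetilde\nabla+d^{-2}m(z)\ip{\widetilde\nabla,x}\,x^{-1}
\end{equation}
of $g_f(x)$. The agents follow the regularized leader
\[
\chi(s)=\argmax_{x\in\D}\{\eta\ip{s,x}-\Phi(x)\},
\]
where $s$ approximates the network average of the accumulated estimates. A point $x\in\D$ is \emph{accurate for $s$} if $\|x-\chi(s)\|_{\chi(s)}\le\eps/2$.

Time is cut into blocks of $L=L_1+N$ rounds, during which each agent keeps its point $x$ fixed. The first $L_1=\lceil2\rho^{-1/2}\ln(2\sqrt n/\eps)\rceil$ rounds of a block are used to multiply by
\[
P=C_{L_1}(W/\lambda)\big/C_{L_1}(1/\lambda),
\]
where $C_k$ is the Chebyshev polynomial. By the recurrence $C_{k+1}(\xi)=2\xi C_k(\xi)-C_{k-1}(\xi)$, this takes one exchange per round. The other $N$ rounds are used to compute the next point. If computation per round is not restricted, we take $N=0$. Each sampler comes with three constants $M,V,U$, and the learning rate is given by
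\begin{equation}\label{eq:eta}
\frac1\eta=\max\Big\{100LM,\ \frac{LB+V/n}{\eps},\ \sqrt{\frac{UT}{n\Lambda}}\Big\}.
\end{equation}
When $\sigma=0$ we will have $U=0$, so the horizon need not be known.

\begin{algorithm}[ht]
\caption{Decentralized regularized leader with bonus (agent $i$)}\label{alg}
\textbf{Input}: an admissible pair $(\Phi,\D)$ common to all agents, a sampler, $L_1$, $N$, $\eta$.
\begin{algorithmic}[1]
\STATE Set $s^i_0=a^i_0=0$ and let $x^i_1$ be accurate for $0$.
\FOR{blocks $q=1,2,\dots$, running lines 3 and 4 concurrently,}
\STATE In each round $t$ of the block, run the sampler at $x^i_q$ and get $\hat g^i_t$. Let $a^i_q$ be the sum of these vectors.
\STATE In the first $L_1$ rounds compute $s^i_q=\sum_jP_{ij}(s^j_{q-1}+a^j_{q-1})$. Then compute $x^i_{q+1}$ accurate for $s^i_q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $c$ be the average of $d$ points of $\K$, the $k$th of which maximizes $x_k$. Thus $c_k\ge u_k/d$. In this section we use $\eps=\eps_0$, $\tau=\delta=0$, and
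\begin{equation}\label{eq:gradpar}
\begin{gathered}
\Phi(x)=-\sum_k\ln x_k,\qquad \D=(1-\eps)\K+\eps c,\qquad \Lambda=d\ln(d/\eps),\\
B=M=GR,\qquad V=2GR,\qquad U=2R^2\sigma^2.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:solver}
Let $\Phi=-\sum_k\ln x_k$ and $\D\subseteq\prod_k[\eps u_k/d,u_k]$. For every $s$, an accurate point can be computed with $O(d\log(d/\eps))$ linear optimizations over $\D$ and $\mathrm{poly}(d/\eps)$ further arithmetic operations.
\end{lemma}

\begin{theorem}\label{thm:grad}
Under Assumptions~\ref{as:net} and~\ref{as:grad}, Algorithm~\ref{alg} with the gradient sampler satisfies, for every $T$,
\[
\Reg(\alpha^+)=O\Big(GR\,d^2\log d\,\Big(N+\frac{\log(nd)}{\sqrt\rho}\Big)+R\sigma\sqrt{\frac{Td\log d}{n}}\Big).
\]
One may take $N=0$. With $N=O(d\log d)$, each agent uses per round one gradient, at most one exchange and at most one linear optimization over $\K$, after $O(d\log d)$ initial linear optimizations.
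\end{theorem}

The proofs are in Appendix~\ref{app:full}.

\section{Bandit Setting}\label{sec:bandit}

An agent must now estimate $g_f$ from the value of the point it plays. This calls for smoothing, and usually the smoothing radius has to shrink with $T$. Here it does not, because averaging over $z$ makes $h_f$ regular at the scale of $f(x)$ itself.

\begin{lemma}\label{lem:bias}
Let $(\Phi,\D)$ be admissible, $f\in\F$, $x\in\D$, and $X=x+\delta A_xb$ with $b$ uniform in the unit ball. Then
\[
\big|\E\ip{g_f(X),X-x}\big|\le\frac{4\delta}{d}f(x).
\]
\end{lemma}

A constant radius thus costs only an $O(1/d)$ fraction of the reward. We run Algorithm~\ref{alg} with the following sampler, where $\tau=\eps$ and $\ell=\ln(1/\eps)$.

\begin{algorithm}[ht]
\caption{Bandit sampler at $x\in\D$}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE Draw independently $b$ uniform in the unit ball, $\omega$ uniform on the unit sphere, and $z\in[\eps,1]$ with density $1/(z\ell)$. Put $X=x+\delta A_xb$ and execute one of the next three lines.
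\STATE With probability $1-2\eps$: play $X$ and return $\hat g=0$.
\STATE With probability $\eps$: play $z(x+\delta A_x\omega)$, observe $Y$, and return $\hat g=\frac{d\ell}{\delta\eps}\,w(z)\,Y A_x^{-1}\omega$.
\STATE With probability $\eps$: play $zX$, observe $Y$, and return $\hat g=-\frac{\ell}{\eps d^2}\,z\,m'(z)\,YX^{-1}$.
\end{algorithmic}
\end{algorithm}

All plays are feasible by (R3) and $0\in\K$. The constants in~\eqref{eq:eta} are
\begin{equation}\label{eq:banditpar}
M=\frac{Bd\ell}{\delta\eps},\qquad V=\frac{3Bd^2\ell^2}{\delta^2\eps},\qquad U=\frac{2\sigma^2d^2\ell^2}{\delta^2\eps}.
\end{equation}
We consider two kinds of access to $\K$.
\begin{enumerate}
\item[(a)] $\K$ has nonempty interior and a $\nu$-self-concordant barrier $\Psi$, where we may assume $\nu\ge d$. Take $\Phi=\Psi-\sum_k\ln x_k$, let $c_\Phi$ be its minimizer, and set $\D=(1-\eps)\K+\eps c_\Phi$, $\delta=d\eps_0$ and $\Lambda=2\nu\ln(1/\eps)$. Each block requires one convex program and one matrix square root. For a polytope, $\nu$ can be the number of facets. Every convex body has a barrier with $\nu=d$~\cite{LeeYue}, though it may be costly to evaluate.
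\item[(b)] $\K$ is down-closed, as in~\cite{NTT}, and is given by a linear optimization oracle. Take $\Phi=-\sum_k\ln x_k$, $\D=(1-2\eps)\K+\eps c$, $\delta=\eps$ and $\Lambda=d\ln(d/\eps)$.
\end{enumerate}

\begin{theorem}\label{thm:bandit}
Under Assumptions~\ref{as:net} and~\ref{as:bandit}, run Algorithm~\ref{alg} with the bandit sampler and $\eps=\eps_0$. In case (a), with $N=0$,
\[
\Reg(\alpha^+)=\tO\Big(B\nu\Big(\frac{d^4}{n}+\frac{d^2}{\sqrt\rho}\Big)+\sigma\sqrt{\frac{\nu d^3T}{n}}\Big).
\]
In case (b), with at most one linear optimization per agent and round after initialization,
\[
\Reg(\alpha^+)=\tO\Big(B\Big(\frac{d^7}{n}+d^5+\frac{d^4}{\sqrt\rho}\Big)+\sigma d^3\sqrt{\frac Tn}\Big).
\]
Finally, in case (a) with $\sigma=0$, a choice of $\eps\ge\eps_0$ depending on $T$ gives
\begin{equation}\label{eq:short}
\Reg(1-1/e)=\tO\Big(B(\nu d^2/n)^{1/3}T^{2/3}+B\rho^{-1/4}\sqrt{\nu dT}\Big).
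\end{equation}
\end{theorem}

No Lipschitz or smoothness constant appears. For one agent, \eqref{eq:short} is already smaller in its dependence on $\nu$, $d$ and $T$ than both bounds of~\cite{Wan23}, including the one for multilinear rewards. The proofs are in Appendix~\ref{app:bandit}.

\section{Lower Bounds}\label{sec:lower}

Two standard constructions, a delay along a path (as in~\cite{Wan24}) and a hidden good coordinate (as in~\cite{Auer}), show which terms cannot be removed. Both use linear rewards on down-closed sets. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
The following hold for every algorithm, in either feedback model.
\begin{enumerate}
\item[(i)] Let $d\ge4$, let $n\ge4$ be even, and let $T\ge nd/8$. On the path with $n$ vertices, where $\rho=\Theta(n^{-2})$, there is an instance with exact observations and $G=R=B=1$ such that $\Reg(1-1/e)=\Omega(\sqrt{d/\rho})$.
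\item[(ii)] On every network and for every $T$, there is an instance with $d=4$, signed noise and $G,R,B,\sigma\le2$ such that $\Reg(1-1/e)\ge\frac1{20}\sqrt{T/n}$.
\end{enumerate}
\end{theorem}

\section{Concluding remarks}

Up to factors polynomial in the dimension, the dependence of the $(1-1/e)$-regret on the horizon is now determined in both feedback models. It is constant for nonnegative observations and $\sqrt T$ under signed noise. The powers of $d$ in the upper and lower bounds do not match. We also leave open whether a surplus of order larger than $1/d$ can be learned efficiently, and what holds against adaptive adversaries.

\begin{thebibliography}{99}\small
\bibitem{NTT} T.-A. Nguyen, N. K. Thang, D. Trystram. One gradient Frank-Wolfe for decentralized online convex and submodular optimization. arXiv:2210.16790, 2022.
\bibitem{Liao} Y. Liao, Y. Wan, C. Yao, M. Song. Improved projection-free online continuous submodular maximization. arXiv preprint, 2023.
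\bibitem{ZhangDec} Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, Y. Yang. Communication-efficient decentralized online continuous DR-submodular maximization. CIKM, 2023.
\bibitem{Wan26} Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502.
\bibitem{PA24} M. Pedramfar, V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS, 2024.
\bibitem{PA27} M. Pedramfar, V. Aggarwal. The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
\bibitem{Wan23} Z. Wan, J. Zhang, W. Chen, X. Sun, Z. Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. ICML, 2023.
\bibitem{Zhang19} M. Zhang, L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization: from full-information to bandit feedback. NeurIPS, 2019.
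\bibitem{Lu25} Y. Lu, M. Pedramfar, V. Aggarwal. Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. arXiv preprint, 2025.
\bibitem{Lu26} Y. Lu, M. Pedramfar, V. Aggarwal. Dec-BFTRL: square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. arXiv:2608.30271.
\bibitem{Wan24} Y. Wan, T. Wei, M. Song, L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem{Weibel} J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.
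\bibitem{FW14} Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.
\bibitem{Zhang22} Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
\bibitem{FKM} A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{AHR} J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
\bibitem{ST} A. Saha, A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. AISTATS, 2011.
\bibitem{Auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{NT} I. Nikolaou, E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
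\bibitem{QA} C. J. Quinn, V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992.
\bibitem{Foster} D. Foster, Z. Li, T. Lykouris, K. Sridharan, \'E. Tardos. Learning in games: robustness of fast convergence. NeurIPS, 2016.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{LeeYue} Y. T. Lee, M.-C. Yue. Universal barrier is $n$-self-concordant. Math. Oper. Res., 2021.
\bibitem{Vaidya} P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Math. Program., 1996. See also S. Bubeck, \emph{Convex Optimization: Algorithms and Complexity}, 2015, Section 2.3.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
\bibitem{NN} Y. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
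\end{thebibliography}

\appendix

\section{Theoretical Analysis for Section~\ref{sec:full}}\label{app:full}

\subsection{Proof of Lemma~\ref{lem:linear}}

We first check that on $[\tau,1]$,
\begin{equation}\label{eq:weights}
m(\tau)=m(1)=0,\qquad 0\le m\le\tfrac2{27},\qquad w+\tfrac md\le1,\qquad |m'(z)|\le z\,w(z).
\end{equation}
The first two follow from $0<v\le1$ and $0\le\kappa\le z^2(1-z)/2$. For the third, $w+m/d=v(1+2\kappa/d)\le e^{z-1}(2-z)\le1$. For the fourth, $m'/w=\kappa+(v/w)\kappa'$ lies between $\kappa$ and $\kappa+\kappa'$, because $0<v\le w$. With $s=z-\tau\in[0,z]$ we have $\kappa\in[0,z]$ and $\kappa+\kappa'=s(1-z)-s^2z/2\in[-z,z]$.

Put $\phi(z)=f(zx)$. Clearly $g_f(x)\ge0$, and $\ip{g_f(x),x}=\int_\tau^1(w+m/d)\phi'\le f(x)$. For the main inequality let
\[
\Delta(z)=f(y)-\phi(z),\qquad \pi(z)=\ip{\nabla f(zx),y}\ge0,\qquad r=\sum_k\frac{y_k}{x_k},\qquad \theta=\frac1{\max\{1,r\}}.
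\]

\emph{Gain from overlap.} We have $x\ge\theta y$, so $(y-zx)_+\le(1-\theta z)y$. By~\eqref{eq:dr}, $\Delta(z)\le(1-\theta z)\pi(z)$. It follows that
\begin{equation}\label{eq:overlap}
\pi(z)\ge\Delta(z)+\theta z|\Delta(z)|.
\end{equation}
Indeed, if $\Delta\ge0$ then $\pi\ge\Delta$, and so $\pi\ge\Delta+\theta z\pi\ge\Delta+\theta z\Delta$. If $\Delta<0$, the right side of~\eqref{eq:overlap} is at most zero. Write $\mu=\mu_f(x)$. Since $\phi'=-\Delta'$, integration by parts and~\eqref{eq:weights} give
\[
0\le\mu=\int_\tau^1m\phi'=\int_\tau^1m'\Delta\le\int_\tau^1zw|\Delta|.
\]
Integrating~\eqref{eq:overlap} against $w$ therefore yields
\begin{equation}\label{eq:hpart}
\ip{h_f(x),y-x}\ge\int_\tau^1w\Delta-\int_\tau^1w\phi'+\theta\mu.
\end{equation}

\emph{Gain from the bonus.} The second term of $g_f(x)$ contributes $\mu(r-d)/d^2$ to $\ip{g_f(x),y-x}$. We have $\theta+r/d^2\ge2/d$. For $r\ge1$ this is the AM--GM inequality, and for $r<1$ it holds because $\theta=1$ and $d\ge2$. Adding the contribution to~\eqref{eq:hpart}, and using $w=v'$ and $w-m/d=v$, we get
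\begin{align*}
\ip{g_f(x),y-x}&\ge\int_\tau^1w\Delta-\int_\tau^1w\phi'+\frac\mu d
=\int_\tau^1(v'\Delta+v\Delta')\\
&=\Delta(1)-v(\tau)\Delta(\tau)\ \ge\ (1-v(\tau))f(y)-f(x).
\end{align*}
Finally, $v(\tau)=\exp\big(\tau-1-(1-\tau)^4/(24d)\big)$. As a function of the cutoff $\tau$, this equals $1-\alpha_d$ at $0$ and has derivative at most $e^{-1/2}\cdot\frac{13}{12}<1$ on $[0,1/2]$. Hence $1-v(\tau)\ge\alpha_d-\tau$. \qed

\subsection{A guarantee for any sampler}

In this subsection $(\Phi,\D)$ is admissible. For $f\in\F$ and $x\in\D$ put $f^\delta(x)=\E f(x+\delta A_xb)$, with $b$ uniform in the unit ball. A sampler is \emph{valid} with constants $M,V,U$ if, for every local reward $f$ and every $x\in\D$, its output $\hat g$ and the mean $g=\E\hat g$ satisfy:
\begin{enumerate}
\item[(S1)] $\|\hat g\|_x^*\le M$ and $\E(\|\hat g\|_x^*)^2\le Vf(x)+U$;
\item[(S2)] $g\ge0$ and $\ip{g,x}\le3f(x)$;
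\item[(S3)] $\ip{g,y-x}\ge(\alpha_d-\eps)f(y)-f^\delta(x)-4\eps f(x)$ for all $y\in\K$;
\item[(S4)] the law of the played point $p\in\K$ depends only on $x$, and $\E F(p)\ge(1-2\eps)F^\delta(x)$ for all $F\in\F$.
\end{enumerate}

\begin{proposition}\label{prop:main}
Suppose that Assumption~\ref{as:net} holds, $f^i_t\le B$ on $\K$, the sampler is valid, and $\eta$ is given by~\eqref{eq:eta}. Then Algorithm~\ref{alg} satisfies
\[
\Reg(\alpha_d-250\eps)\le\Lambda\Big(100LM+\frac{LB+V/n}{\eps}\Big)+13\sqrt{\frac{\Lambda UT}{n}}.
\]
\end{proposition}

Note that $\alpha_d-(1-1/e)\ge\frac1{24ed}\big(1-\frac1{48d}\big)\ge\frac1{66d}$ and $250\eps_0=\frac1{200d}$. Therefore
\begin{equation}\label{eq:surplus}
\alpha_d-250\eps_0\ge\alpha^+.
\end{equation}
The proof of the proposition uses three lemmas.

\begin{lemma}\label{lem:compare}
Let $f\in\F$ and $x,x'\in\D$ with $\|x'-x\|_x\le\eps$. Then
\[
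|f(x')-f(x)|\le\eps f(x),\qquad f(x)\le2f^\delta(x),\qquad |f^\delta(x')-f^\delta(x)|\le4\eps f^\delta(x).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:scale}, $|p'-p|\le sp$ with $s<1$ implies $|f(p')-f(p)|\le sf(p)$. Together with~\eqref{eq:norms} this gives the first claim. It also gives the second, since $X=x+\delta A_xb$ satisfies $|X-x|\le x/2$.

For the third, let $Z=(A_x\nabla^2\Phi(x')A_x)^{-1/2}$. By~\eqref{eq:hess}, $\|Z-I\|_2\le2\eps$. Since $(A_xZ)(A_xZ)^\top=A_{x'}^2$, the point $X'=x'+\delta A_xZb$ has the same law as $x'+\delta A_{x'}b$. Also $\|X'-X\|_x\le\eps+2\delta\eps\le2\eps$. Hence $|X'-X|\le2\eps x\le4\eps X$ and $|f(X')-f(X)|\le4\eps f(X)$. Take expectations.
\end{proof}

\begin{lemma}\label{lem:stable}
If $x=\chi(s)$ and $\beta:=\eta\|s'-s\|_x^*\le1/2$, then $\|\chi(s')-x\|_x\le2\beta$.
\end{lemma}
\begin{proof}
Let $x'=\chi(s')$ and $r=\|x'-x\|_x$. Adding the two optimality conditions gives $\ip{\nabla\Phi(x')-\nabla\Phi(x),x'-x}\le\eta\ip{s'-s,x'-x}\le\beta r$. By~\eqref{eq:mono}, $r/(1+r)\le\beta$, so $r\le2\beta$.
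\end{proof}

Let $\bar a_q=\frac1n\sum_ja^j_q$ and $S_q=\sum_{k\le q}\bar a_k$; these vectors and $a^j_q$ are zero for $q\le0$. The reference point of block $q$ is $\bar x_q=\chi(S_{q-2})$.

\begin{lemma}\label{lem:consensus}
Almost surely, for all $q\ge1$ and $i\in[n]$,
\[
\text{\rm(i) }\|s^i_{q-1}-S_{q-2}\|^*_{\bar x_q}\le4\eps LM,\qquad
\text{\rm(ii) }\|x^i_q-\bar x_q\|_{\bar x_q}\le\eps,\qquad
\text{\rm(iii) }\|\bar x_{q+1}-\bar x_q\|_{\bar x_q}\le\tfrac1{25}.
\]
\end{lemma}
\begin{proof}
The matrix $P$ is symmetric and $P\mathbf 1=\mathbf 1$, so $\frac1n\sum_js^j_q=S_{q-1}$. We have $|C_{L_1}|\le1$ on $[-1,1]$ and $C_{L_1}(1/\lambda)\ge\frac12(1+\sqrt\rho)^{L_1}\ge\sqrt n/\eps$. Thus $\|P-\frac1n\mathbf1\mathbf1^\top\|_2\le\eps/\sqrt n$, and $\sum_j|P_{ij}-\frac1n|\le\eps$ for each $i$.

We use induction on $q$. By (S1), $\|a^j_k\|^*_{x^j_k}\le LM$. Claims (ii) and (iii) for smaller indices, with~\eqref{eq:hess}, give
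\begin{equation}\label{eq:transport}
\|a^j_k\|^*_{\bar x_q}\le\tfrac{100}{99}\big(\tfrac{25}{24}\big)^2LM\le2LM\qquad(k=q-2,\ q-1).
\end{equation}
Claim (i) is trivial for $q=1$. For $q\ge2$,
\[
s^i_{q-1}-S_{q-2}=\sum_j\big(P_{ij}-\tfrac1n\big)\big(s^j_{q-2}-S_{q-3}+a^j_{q-2}\big),
\]
whose dual norm at $\bar x_q$ is at most $\eps(8\eps LM+2LM)\le4\eps LM$. Since $\eta LM\le1/100$, Lemma~\ref{lem:stable} now gives $\|\chi(s^i_{q-1})-\bar x_q\|_{\bar x_q}\le\eps/10$. The point $x^i_q$ is accurate for $s^i_{q-1}$, so its distance from $\bar x_q$ is at most $\frac\eps{10}+\frac{\eps/2}{1-\eps/10}\le\eps$. This is (ii). Claim (iii) follows from Lemma~\ref{lem:stable} and~\eqref{eq:transport}, because $S_{q-1}-S_{q-2}=\bar a_{q-1}$ and $4\eta LM\le1/25$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $I_q$ be the set of rounds in block $q$; the last block may be short. Let $\E_q$ denote expectation given the history before block $q$. That history determines $\bar x_q$ and all $x^j_q$. Given it, the vectors $\hat g^j_t$ with $j\in[n]$ and $t\in I_q$ are independent, and we write $g^j_t=\E_q\hat g^j_t$. Put
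\[
\Sigma_q=\sum_{t\in I_q}F_t(\bar x_q)\le LB,\qquad \Sigma=\E\sum_q\Sigma_q,\qquad \Sigma^\delta=\E\sum_q\sum_{t\in I_q}F^\delta_t(\bar x_q).
\]
By (R2) and~\eqref{eq:scale}, there is a deterministic $y\in\D$ with $\sum_tF_t(y)\ge(1-2\eps)\OPT$.

\emph{Step 1: linear regret.} The be-the-leader inequality, which follows by induction on the number of blocks, gives $\sum_q\ip{\bar a_q,y-\chi(S_q)}\le\Lambda/\eta$. Let $\gamma_q=\|\bar a_q\|^*_{\bar x_q}$ and $\gamma_0=0$. By Lemma~\ref{lem:consensus} and~\eqref{eq:hess}, the dual norm of $S_q-S_{q-2}=\bar a_q+\bar a_{q-1}$ at $\bar x_q$ is at most $\min\{4LM,\gamma_q+2\gamma_{q-1}\}$. Lemma~\ref{lem:stable} then gives $\ip{\bar a_q,\chi(S_q)-\bar x_q}\le2\eta\gamma_q(\gamma_q+2\gamma_{q-1})$. Summing,
\begin{equation}\label{eq:ftrl}
\sum_q\ip{\bar a_q,y-\bar x_q}\le\frac\Lambda\eta+6\eta\sum_q\gamma_q^2.
\end{equation}

\emph{Step 2: the errors are proportional to the reward.} By Lemma~\ref{lem:consensus}(ii) and~\eqref{eq:norms}, $|x^j_q-\bar x_q|\le\eps\bar x_q$. With (S2) and Lemma~\ref{lem:compare}, this gives
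\begin{equation}\label{eq:mean}
\|g^j_t\|^*_{\bar x_q}\le\ip{g^j_t,\bar x_q}\le3\,\frac{1+\eps}{1-\eps}f^j_t(\bar x_q)\le4f^j_t(\bar x_q),
\qquad \ip{g^j_t,\bar x_q-x^j_q}\le4\eps f^j_t(\bar x_q).
\end{equation}
We split $\E_q\gamma_q^2$ into the squared norm of the mean and the variance. Independence, (S1), \eqref{eq:hess} and Lemma~\ref{lem:compare} yield
\[
\E_q\gamma_q^2\le(4\Sigma_q)^2+\frac1{n^2}\sum_j\sum_{t\in I_q}\frac{(1+\eps)Vf^j_t(\bar x_q)+U}{(1-\eps)^2}
\le16\Big(LB+\frac Vn\Big)\Sigma_q+\frac{2U|I_q|}{n}.
\]
Take expectations in~\eqref{eq:ftrl}, use $\eta(LB+V/n)\le\eps$, and add the last inequality of~\eqref{eq:mean}. With $\mathcal E=\Lambda/\eta+12\eta UT/n$ we obtain
\begin{equation}\label{eq:linreg}
\E\sum_q\sum_{t\in I_q}\frac1n\sum_j\ip{g^j_t,y-x^j_q}\le100\eps\Sigma+\mathcal E.
\end{equation}

\emph{Step 3: back to the rewards.} By (S3) and Lemma~\ref{lem:compare}, the left side of~\eqref{eq:linreg} is at least $(\alpha_d-3\eps)\OPT-(1+4\eps)\Sigma^\delta-5\eps\Sigma$. Since $\Sigma\le2\Sigma^\delta$,
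\[
(1+214\eps)\Sigma^\delta\ge(\alpha_d-3\eps)\OPT-\mathcal E.
\]
By (S4) and Lemma~\ref{lem:compare}, the expected reward of any agent is at least $(1-6\eps)\Sigma^\delta$. The ratio $(1-6\eps)/(1+214\eps)$ lies in $[1-220\eps,1]$, so this reward is at least $(\alpha_d-223\eps)\OPT-\mathcal E$. By~\eqref{eq:eta}, $\mathcal E$ is at most the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:solver}}

We use two known results. Given values and subgradients of a convex function $\psi$ on a cube $\Omega\subset\mathbb R^d$, Vaidya's deterministic polynomial-time method~\cite{Vaidya} makes $O(d\log(d/\beta))$ queries and returns $p\in\Omega$ with $\psi(p)-\min_\Omega\psi\le\beta(\max_\Omega\psi-\min_\Omega\psi)$. For an $H$-smooth convex function on a convex set of diameter $D$, the Frank--Wolfe method has error at most $2HD^2/(k+2)$ after $k\ge1$ steps~\cite{Jaggi}.

Rescale the coordinates so that $u_k=1$; local norms are unchanged. Put $\zeta=\eps/8$, and $\Gamma(\xi)=\sum_k(\xi_k-1-\ln\xi_k)$ for $\xi>0$. Each summand is at least $(\xi_k-1)^2/4$ if $\xi_k\le2$, and exceeds $1/4$ otherwise. Hence
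\begin{equation}\label{eq:gamma}
\Gamma(\xi)\le\zeta^2/4\quad\Longrightarrow\quad\|\xi-\mathbf1\|\le\zeta.
\end{equation}
For a compact convex $\cC\subseteq\D$, let $x_\cC$ maximize $J(x)=\eta\ip{s,x}+\sum_k\ln x_k$ over $\cC$. Thus $x_\D=\chi(s)$. On $\Omega=[1,d/\eps]^d$ define the convex function
\[
\psi_\cC(p)=\max_{x\in\cC}\ip{\eta s+p,x}-\sum_k\ln p_k.
\]
We have $x_\cC^{-1}\in\Omega$, and by optimality $x_\cC$ maximizes $\ip{\eta s+x_\cC^{-1},\cdot}$ over $\cC$. Consequently, for $p\in\Omega$ and $x\in\cC$,
\begin{equation}\label{eq:gaps}
\psi_\cC(p)-\psi_\cC(x_\cC^{-1})\ge\Gamma(p\odot x_\cC),\qquad J(x_\cC)-J(x)\ge\Gamma(x/x_\cC).
\end{equation}
One linear optimization over $\cC$ gives the value of $\psi_\cC$ and a subgradient, which lies in $[-1,1]^d$. So $\psi_\cC$ varies by at most $d^2/\eps$ on $\Omega$, whatever $s$ is.

Run Vaidya's method on $\psi_\D$ with $\beta=\zeta^2\eps/(4d^2)$. Let $p$ be its output, and let $\cC$ be the convex hull of the points returned by the linear optimizations. All values and subgradients in this run are also correct for $\psi_\cC$. Therefore $p$ is $\zeta^2/4$-optimal for both functions. By~\eqref{eq:gamma} and~\eqref{eq:gaps}, both $p\odot x_\D$ and $p\odot x_\cC$ are within $\zeta$ of $\mathbf1$. It follows that $\|x_\cC-x_\D\|_{x_\D}\le2\zeta/(1-\zeta)\le\eps/3$.

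Now run Frank--Wolfe on $-J$ over the explicit polytope $\cC$, which needs no oracle. Here $H\le d^2/\eps^2$ and $D^2\le d$. After $O(d^3/\eps^4)$ steps we have $x\in\cC$ with $J(x_\cC)-J(x)\le\zeta^2/4$, and hence $\|x-x_\cC\|_{x_\cC}\le\zeta$. By~\eqref{eq:hess}, $\|x-x_\D\|_{x_\D}\le\eps/3+\zeta/(1-\eps/3)\le\eps/2$. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}

Replacing each $f^i_t$ by $f^i_t-f^i_t(0)$ does not change the algorithm and does not decrease $\Reg(\alpha^+)$. So we may assume $f^i_t\le GR=B$ on $\K$. In~\eqref{eq:gradpar} we have $\D\subseteq\prod_k[\eps u_k/d,u_k]$, and the pair $(\Phi,\D)$ is admissible with $\delta=0$.

The mean of~\eqref{eq:gradsampler} is $g_f(x)$, so Lemma~\ref{lem:linear} gives (S2) and (S3). Condition (S4) is immediate. By~\eqref{eq:norms} and~\eqref{eq:weights},
\[
\|\hat g\|^*_x\le\big(w(z)+m(z)/d\big)\ip{|\widetilde\nabla|,x}\le\ip{|\widetilde\nabla|,x}\le B.
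\]
Let $\phi(z)=f(zx)$, so that $0\le\phi'\le B$. If $\widetilde\nabla\ge0$, then $\E[\ip{|\widetilde\nabla|,x}^2\mid z]\le B\phi'(z)$. Otherwise we use $\ip{|\widetilde\nabla|,x}\le\phi'(z)+R\|\widetilde\nabla-\nabla f(zx)\|$, which bounds the same expectation by $2B\phi'(z)+2R^2\sigma^2$. Integrating over $z$ proves (S1).

Proposition~\ref{prop:main} and~\eqref{eq:surplus} now give $\Reg(\alpha^+)=O(\Lambda LB/\eps_0+R\sigma\sqrt{\Lambda T/n})$. This is the stated bound, since $\Lambda=O(d\log d)$ and $L=N+O(\rho^{-1/2}\log(nd))$. A linear optimization over $\D$ is one over $\K$, so the last assertion follows from Lemma~\ref{lem:solver}. \qed

\section{Theoretical Analysis for Section~\ref{sec:bandit}}\label{app:bandit}

Fix $f\in\F$ and $x\in\D$. Write $A=A_x$ and $X=x+\delta Ab$. By~\eqref{eq:norms}, \eqref{eq:scale} and $\delta\le1/2$,
\begin{equation}\label{eq:X}
\tfrac12x\le X\le\tfrac32x,\qquad \|X^{-1}\|_x^*\le2\sqrt d,\qquad f(p)\le\tfrac32f(x)\ \text{ for all $p\in[0,1]^d$ with } p\le\tfrac32x.
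\end{equation}

\subsection{Proof of Lemma~\ref{lem:bias}}

We may assume that $f$ is twice continuously differentiable. Indeed, let $\xi$ have a smooth density with compact support in $(0,1)^d$. The functions $p\mapsto\E f((1-s)p+s\xi)$ are smooth and lie in $\F$. As $s\downarrow0$, they and their gradients converge uniformly to $f$ and $\nabla f$.

The Jacobian of $h_f$ at $X$ is $Q(X)=\int_\tau^1zw(z)\nabla^2f(zX)\,dz$, and all its entries are nonpositive. The function $(1-\|b\|^2)/2$ has gradient $-b$ and vanishes on the unit sphere. Integration by parts on the ball therefore gives
\begin{equation}\label{eq:stein}
\E\ip{h_f(X),X-x}=\delta\,\E\ip{Ah_f(x+\delta Ab),b}
=\delta^2\,\E\Big[\frac{1-\|b\|^2}{2}\tr\big(A^2Q(X)\big)\Big].
\end{equation}
By (R1), $0\preceq A^2\preceq\diag(x)^2$. Hence $|(A^2)_{kl}|\le x_kx_l\le4X_kX_l$. Let $\phi(z)=f(zX)$. Since the entries of $Q(X)$ have one sign, $w\le1$ and $\phi''\le0$,
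\[
\big|\tr(A^2Q(X))\big|\le-4X^\top Q(X)X\le-4\int_0^1z\phi''(z)\,dz=4\big(\phi(1)-\phi(0)-\phi'(1)\big)\le6f(x).
\]
As $\E(1-\|b\|^2)/2=1/(d+2)$, the absolute value of~\eqref{eq:stein} is at most $6\delta^2f(x)/(d+2)\le3\delta f(x)/d$.

For the bonus, \eqref{eq:weights} and~\eqref{eq:X} give $\mu_f(X)\le\frac2{27}f(X)\le f(x)/9$ and $|\ip{X^{-1},X-x}|\le2\delta\sqrt d$. Its contribution is at most $\frac29\delta d^{-3/2}f(x)\le\delta f(x)/d$. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}

\begin{lemma}\label{lem:valid}
If $(\Phi,\D)$ is admissible and $0<\delta\le\min\{1/2,d\eps\}$, then Algorithm~\ref{alg:bandit} is valid with the constants~\eqref{eq:banditpar}.
\end{lemma}
\begin{proof}
For fixed $z$, the divergence theorem gives the one-point identity of~\cite{FKM,ST}:
\[
\E_\omega\Big[\frac d\delta f\big(z(x+\delta A\omega)\big)A^{-1}\omega\Big]=z\,\E_b\nabla f(zX).
\]
Since $z$ has density $1/(z\ell)$, line 3 contributes $\E h_f(X)$ to the mean of $\hat g$. Integration by parts gives $\mu_f(X)=-\int_\eps^1m'(z)f(zX)\,dz$, so line 4 contributes $d^{-2}\E[\mu_f(X)X^{-1}]$. Hence $g=\E g_f(X)$.

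(S1): We have $\|A^{-1}\omega\|^*_x=1$, $w\le1$, $|zm'|\le1$ and $d^{-2}\|X^{-1}\|_x^*\le d/\delta$. So $\|\hat g\|_x^*\le\frac{d\ell}{\delta\eps}|Y|$ in lines 3 and 4, which have total probability $2\eps$. Every played point satisfies $p\le\frac32x$, and so $\E[Y^2\mid p]\le Bf(p)+\sigma^2\le\frac32Bf(x)+\sigma^2$. This gives~\eqref{eq:banditpar}.

(S2): By Lemma~\ref{lem:linear} and~\eqref{eq:X}, $g\ge0$ and $\ip{g,x}\le2\E\ip{g_f(X),X}\le2\E f(X)\le3f(x)$.

(S3): By Lemmas~\ref{lem:linear} and~\ref{lem:bias}, and since $\delta\le d\eps$,
\[
\ip{g,y-x}=\E\ip{g_f(X),y-X}+\E\ip{g_f(X),X-x}\ge(\alpha_d-\eps)f(y)-f^\delta(x)-4\eps f(x).
\]

(S4): The point $X$ is played with probability $1-2\eps$, and rewards are nonnegative.
\end{proof}

\emph{Case (a).} The function $\Phi$ is a $(\nu+d)$-self-concordant barrier for $\K$. Such a barrier satisfies $\Phi((1-\eps)y+\eps c_\Phi)\le\Phi(c_\Phi)+(\nu+d)\ln(1/\eps)$ for all $y\in\K$ \cite[Proposition~2.3.2]{NN}. With the convexity of $\Psi$ this gives (R1). Condition (R2) is clear, and (R3) holds because $\delta<1$. For every $\eps\in[\eps_0,1/100]$, Lemma~\ref{lem:valid} and Proposition~\ref{prop:main} apply with a constant $\delta$ and $L=\tO(\rho^{-1/2})$. They give
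\begin{equation}\label{eq:tradeoff}
\Reg(\alpha_d-250\eps)=\tO\Big(B\nu\Big(\frac{d}{\eps\sqrt\rho}+\frac{d^2}{n\eps^2}\Big)+\sigma d\sqrt{\frac{\nu T}{n\eps}}\Big).
\end{equation}
The first bound of the theorem follows by taking $\eps=\eps_0$ and using~\eqref{eq:surplus}.

For~\eqref{eq:short}, let $\eps_1=\max\{(\nu d^2/(nT))^{1/3},(\nu d/(T\sqrt\rho))^{1/2}\}$. We must show $\Reg(1-1/e)=\tO(\eps_1BT)$. If $\eps_1>1/100$, this follows from $\OPT\le BT$. Otherwise take $\eps=\max\{\eps_0,\eps_1\}$. The right side of~\eqref{eq:tradeoff} is then $\tO(\eps_1BT)$. By~\eqref{eq:surplus}, $\alpha_d-250\eps\ge1-1/e-250\eps_1$, so passing to the ratio $1-1/e$ costs at most $250\eps_1BT$.

\emph{Case (b).} We have $\D\subseteq\prod_k[\eps u_k/d,u_k]$, which gives (R1), and (R2) is clear. Also $\D\subseteq(1-\eps)\K$. If $x\in\D$ and $\|x'-x\|_x\le\eps$, then $0\le x'\le(1+\eps)x\in(1-\eps^2)\K$. As $\K$ is down-closed, (R3) holds. By Lemma~\ref{lem:solver} we may take $L=\tO(d+\rho^{-1/2})$. With $\delta=\eps=\eps_0$ we have $\Lambda=\tO(d)$, $M=\tO(Bd^3)$, $V=\tO(Bd^5)$ and $U=\tO(\sigma^2d^5)$. Lemma~\ref{lem:valid}, Proposition~\ref{prop:main} and~\eqref{eq:surplus} give the claim. \qed

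\section{Theoretical Analysis for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) Give each edge of the path the weight $1/3$, so that $\rho=\frac23(1-\cos(\pi/n))$. Let $\K=\{x\ge0:\|x\|\le1\}$. Use $J=\lfloor d/4\rfloor$ phases of $n/2$ rounds each, followed by zero rewards. For phase $j$ draw an independent uniform index $k_j\in[d]$. During that phase the agents $i>n/2$ have reward $x\mapsto x_{k_j}$, and the others have reward zero.

These informed agents are at distance at least $n/2$ from agent $1$. The plays of agent $1$ in phase $j$ are therefore independent of $k_j$, and its expected total reward is at most $\frac n4J/\sqrt d$. On the other hand, $\OPT=\frac n4\|\sum_je_{k_j}\|\ge\frac n4\sqrt J$. Averaged over the indices, the regret is at least $\frac n4(1-\frac1e-\frac12)\sqrt J=\Omega(\sqrt{d/\rho})$. Some fixed choice of indices attains this average.

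(ii) Let $\K=\{x\in\mathbb R^4_+:\sum_kx_k\le1\}$ and $\beta=1/(4\sqrt{nT})$. In instance $k\in[4]$ all rewards are $x\mapsto\beta x_k$, and in instance $0$ they are zero. An observed value, or each coordinate of an observed gradient, is an independent $\pm1$ variable with the correct mean. Let $\mathbb P_k$ be the law of the whole interaction in instance $k$, and let $Z_k\in[0,1]$ be the time average of the $k$th coordinate of agent $1$'s plays.

Some $k\in[4]$ has $\E_{\mathbb P_0}Z_k\le1/4$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le-\frac{nT}2\ln(1-\beta^2)\le1/16$. Pinsker's inequality gives $\E_{\mathbb P_k}Z_k\le1/4+1/\sqrt{32}$. The regret in instance $k$ is thus at least
\[
\beta T\Big(1-\frac1e-\frac14-\frac1{\sqrt{32}}\Big)\ge\frac{\beta T}5=\frac1{20}\sqrt{\frac Tn}.
\]
This completes the proof. \qed

\end{document}
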